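\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ada}{\textsc{AdaCut}}
\newcommand{\algbox}[1]{\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}}
\allowdisplaybreaks

\title{Adaptive Gradient Methods beyond the Trace Bound\\ for Constrained Stochastic Convex Optimization}
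\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantees of accelerated methods with per-coordinate step sizes scale with the sum of all the coordinate-wise smoothness constants. We give an adaptive method, \ada, whose guarantee omits the $k$ largest constants, simultaneously for every $k$ up to the number $T$ of gradient evaluations divided by logarithmic factors. It can also omit $k$ arbitrary unknown directions. The method uses only stochastic gradients of bounded variance, applies to smooth and non-smooth functions, and needs no information about the function or the noise.

For exact gradients and for isotropic noise, lower bounds show that the rate is optimal on a box for every profile of smoothness constants, up to logarithmic factors in the error and in $T$. For example, if the $i$-th constant is $i^{-a}$ with $a>1$, the smooth term improves from $T^{-2}$ to $\widetilde O(T^{-1-a})$.
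\end{abstract}

\section{Introduction}

Adaptive gradient methods are designed for problems whose coordinates differ in scale. Suppose that a convex function is smooth with respect to an unknown matrix $\diag(\beta_1,\dots,\beta_d)$, that the domain has $\ell_\infty$ diameter $O(R)$, and that the stochastic gradients have variance $\sigma^2$. \citet{ENV} showed that their methods \textsc{AdaACSA} and \textsc{AdaAGD+} attain, up to logarithmic factors, the expected error
\begin{equation}\label{eq:old}
O\left(\frac{R^2\sum_{i=1}^d\beta_i}{T^2}+\frac{R\sqrt d\,\sigma}{\sqrt T}\right).
\end{equation}

The second term cannot be improved, and in high dimension neither can the first when the $\beta_i$ are equal. The case that motivates adaptivity is the opposite one, in which a few large constants account for most of the sum. If the function had only those few coordinates, a cutting-plane method would solve it at a logarithmic cost per coordinate. This suggests that the large constants should not appear in the rate at all. The difficulty is that we do not know which coordinates they belong to, that these coordinates interact with the others, and that a noisy cut may discard the solution. In this paper we overcome these obstacles. Table~\ref{tab} summarizes the result.

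\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|l|l|}
\hline
method & noise & smooth convergence\\\hline
\citet{ENV} & variance $\sigma^2$ & $\widetilde O\Big(\frac{R^2\sum_{i\ge1}\beta_i}{T^2}+\frac{R\sqrt d\sigma}{\sqrt T}\Big)$\\\hline
\citet{Joulani} & variance $\sigma^2$ & $O\Big(\frac{R^2\sum_{i\ge1}\beta_i}{T^2}+\frac{R\sqrt d\sigma}{\sqrt T}\Big)$\\\hline
\ada, Corollary \ref{cor} & variance $\sigma^2$ & $\widetilde O\Big(\min_{k\le k_T}\frac{R^2\sum_{i>k}\beta_i}{T^2}+\frac{R\sqrt{(k+1)d}\,\sigma}{\sqrt T}\Big)$\\\hline
\ada, Corollary \ref{cor} & isotropic & $\widetilde O\Big(\frac{R^2\sum_{i>k_T}\beta_i}{T^2}+\frac{R\sqrt d\sigma}{\sqrt T}\Big)$\\\hline
lower bound, Theorem \ref{thm:lower} & isotropic & $\Omega\Big(\frac{R^2\sum_{i\ge120T}\beta_i}{T^2}+\frac{R\sqrt d\sigma}{\sqrt T}\Big)$\\\hline
\end{tabular}
\caption{Expected error after $T$ oracle calls, with $\beta_1\ge\dots\ge\beta_d$. For \ada, $\widetilde O$ hides powers of a logarithmic parameter $\Lambda$ and an additive term $e^{-\Lambda}R^2\sum_i\beta_i$, and $k_T=\Theta(T/\Lambda^4)$. Isotropic means covariance at most $\sigma^2I/d$.}
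\label{tab}
\end{table}

\paragraph*{Previous Work.}
Per-coordinate step sizes go back to \citet{Duchi} and \citet{McMahan}. Accelerated adaptive methods for constrained problems were given by \citet{Kavis} with a scalar step size, and by \citet{ENV} and \citet{Joulani} with per-coordinate step sizes. The last of these attains \eqref{eq:old} without logarithmic factors. \citet{Kovalev} treats structured preconditioners and H\"older smoothness in a single analysis. In these per-coordinate guarantees, smoothness enters through the trace.

Faster rates under spectral decay were obtained by \citet{Liu}, with exact gradients, for quadratics and for functions with Lipschitz Hessians. \citet{Gladin} run a cutting-plane method on a known block of low dimension and an accelerated method on the remaining variables, and the two costs multiply. \citet{Marsden} showed that cutting-plane methods need to control the noise only in one direction at a time. For $k=d$ our bound has the same form as their bound for Lipschitz functions under light-tailed noise.

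\paragraph*{Our Contributions.}
Our main result, Theorem~\ref{thm:main}, replaces the trace in \eqref{eq:old} by a tail sum. It uses the oracle and the noise assumption of \citet{ENV}, and a more general smoothness assumption, in which the matrix is diagonal plus low rank. The algorithm is given only the domain and $T$. Removing $k$ directions adds one noise term. For isotropic noise this term is dominated by the usual one, and Theorem~\ref{thm:lower} shows that the resulting rate is nearly optimal, even among methods that know the $\beta_i$.

The algorithm runs AC-SA \citep{Lan} in a small trust region, with a metric learned from gradient differences as in \citet{Kavis} and \citet{Rodomanov}. The metric is a regularized form of $\ell_1$ Lewis weights \citep{CohenPeng}. The center of the trust region is chosen by a variant of the method of inscribed ellipsoids \citep{TKE}. Our variant lets the ellipsoid choose its own diagonal scaling, which removes the polynomial dependence on $d$. It also gives each cut a slack coordinate, so that a bound on the variance suffices.

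Our bounds count oracle calls. An iteration of \ada\ is much more expensive than a diagonal update, and we do not analyze its arithmetic cost. We have not optimized the logarithmic factors, and we do not claim that the additional noise term is optimal for noise that is not isotropic.

\paragraph*{Recent Work.}
\citet{MBGM} accelerate level methods in known $\ell_p/\ell_q$ geometries by trading descent against cuts. \citet{Obozov} use a similar alternative to interpolate optimally between acceleration and cutting planes in the Euclidean setting. We use this descend-or-cut idea as well. Both works measure smoothness by a single constant and use function values.

\section*{Roadmap}
\begin{tabular}{ll}
\textbf{Section \ref{sec:prelim}} & Assumptions and notation.\\
\textbf{Section \ref{sec:scheme}} & The algorithm and its guarantees.\\
\textbf{Sections \ref{sec:metric}--\ref{sec:ell}} & The preconditioner, the inner loop and the inscribed ellipsoids.\\
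\textbf{Section \ref{sec:main}} & Proof of the main theorem.\\
\textbf{Section \ref{sec:lower}} & Proof of the lower bounds.
\end{tabular}

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Constrained Convex Optimization.}
We minimize a convex function $f$ over a compact convex set $\dom\subseteq[-R,R]^d$. Any domain of $\ell_\infty$ diameter $R$ has this form after a translation. We fix a minimizer $x^*$ and write $\gap(x)=f(x)-f(x^*)$. If $f$ is not differentiable, $\nabla f$ is a fixed selection of subgradients. We assume that for some unknown $B\succ0$ and $\omega\ge0$,
\begin{equation}\label{eq:smooth}
\|\nabla f(x)-\nabla f(y)\|_{B^{-1}}^2\le\ip{\nabla f(x)-\nabla f(y)}{x-y}+\omega^2\qquad\text{for all }x,y\in\dom .
\end{equation}
If $0\preceq\nabla^2f\preceq B$ on $\dom$, then \eqref{eq:smooth} holds with $\omega=0$, because the average Hessian $X$ on a segment satisfies $XB^{-1}X\preceq X$. By mollification and continuity, the same is true when $\dom$ has nonempty interior and $f$ is a $C^1$ function that is $1$-smooth on $\dom$ with respect to $\|\cdot\|_B$. If $\|\nabla f\|_2\le G$ on $\dom$, then \eqref{eq:smooth} holds with $B=tI$ and $\omega=2G/\sqrt t$ for every $t>0$.

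\paragraph*{Stochastic Gradients.}
A query at $x\in\dom$ returns $\widetilde\nabla f(x)=\nabla f(x)+\xi$. For an unknown diagonal matrix $\Sigma\succ0$ and an unknown scalar $\bar\sigma$, conditionally on the past,
\begin{equation}\label{eq:noise}
\E\,\xi=0,\qquad \E\|\xi\|_{\Sigma^{-1}}^2\le\tr\Sigma,\qquad \E\ip{\xi}{v}^2\le\bar\sigma^2\quad\text{for all }v\in\dom-\dom .
\end{equation}
The second condition is that of \citet{Kovalev}. It implies the third with $\bar\sigma=2R\tr\Sigma$. The assumption $\E\|\xi\|_2^2\le\sigma^2$ of \citet{ENV} is the case $\Sigma=\sigma I/\sqrt d$, in which $\tr\Sigma=\sqrt d\sigma$. We call the noise \emph{isotropic} if $\E\,\xi\xi^\top\preceq\sigma^2I/d$. Then we may also take $\bar\sigma=2R\sigma$.

\paragraph*{Notation.}
We write $\|v\|_M^2=v^\top Mv$ and $\cE_M=\{v:\|v\|_M\le1\}$. For a diagonal matrix $D$, the $i$-th diagonal entry is $D_i$. Let
\[
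R_B=\max_{\|v\|_\infty\le R}\|v\|_B,\qquad V=R_B(R_B+\omega).
\]
For diagonal $B$ and $\omega=0$ we have $V=R^2\tr B$. The notation $O(\cdot)$ hides absolute constants. Except in the statements of the results, we rescale so that $R=1$. Then \eqref{eq:smooth} gives $\|\nabla f(x)-\nabla f(y)\|_{B^{-1}}\le2R_B+\omega$, and hence
\begin{equation}\label{eq:V}
\|\nabla f(x)-\nabla f(y)\|_1\le2V\qquad\text{for all }x,y\in\dom .
\end{equation}

\section{An Adaptive Scheme with Cutting Planes}\label{sec:scheme}

\subsection{The Preconditioner and the Inner Loop}

For a $d\times d$ matrix $H\succeq0$, define
\begin{equation}\label{eq:Phi}
\Phi(H)=\min_{D\succ0\text{ diagonal}}\left\{\tr D+d^{-2}\tr D^{-1}+\ln\det(I+D^{-1}H)\right\},
\end{equation}
and let $D(H)$ be the minimizer. The matrix $H$ accumulates outer products of gradient differences, and our metric is $H+D(H)$. If the logarithm is replaced by its linearization, the minimizer is $D_i=\sqrt{d^{-2}+H_{ii}}$, the \textsc{AdaGrad} preconditioner. Keeping the logarithm ensures that a single direction with very large gradients costs little.

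The inner loop (Figure~\ref{fig:inner}) starts from the current point $y$ and a center $m$. It tries to minimize $f(y+\alpha(z-y))$ over the points $z$ in a trust region around $m$.

\begin{figure}[t]
\algbox{$\textsc{Inner}(y,m,H,s,\alpha,b)$. Let $N_0=H+D(H)$, $Z=\dom\cap(m+\cE_{N_0})$ and $\pi(z)=y+\alpha(z-y)$. Let $z_0=\bar z_0=m$, $W_0=0$, $A_j=j(j+1)/2$, $\gamma_j=j/A_j$ and $\lambda=sA_b/5$.

For $j=1,\dots,b$, update:
\begin{align*}
x_j&=(1-\gamma_j)\bar z_{j-1}+\gamma_jz_{j-1}, & g_j&=\widetilde\nabla f(\pi(x_j)),\\
z_j&=\arg\min_{z\in Z}\Big\{j\ip{g_j}{z}+\tfrac\lambda2\|z-z_{j-1}\|^2_{N_{j-1}}\Big\},\\
\bar z_j&=(1-\gamma_j)\bar z_{j-1}+\gamma_jz_j, & g_j'&=\widetilde\nabla f(\pi(\bar z_j)),\\
h_j&=j(g_j'-g_j)/\lambda,\qquad W_j=W_{j-1}+h_jh_j^\top, & N_j&=H+D(H+W_j).
\end{align*}
Return $y'=\pi(\bar z_b)$, $\ \bar g=A_b^{-1}\sum_jjg_j$ and $W=W_b$.}
\caption{The inner loop.}\label{fig:inner}
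\end{figure}

\subsection{The Centers and the Full Algorithm}

A phase (Figure~\ref{fig:phase}) has $n$ steps and maintains a polyhedron $\cC\subseteq\R^d\times\R^n$. The last $n$ coordinates are slacks, one for each step. A \emph{triple} $(c,D,M)$ consists of a center $c=(m,\chi)\in\dom\times\R^n$, a diagonal matrix $D\succ0$ of size $d+n$ whose last $n$ entries equal $1$, and a symmetric matrix $M\succeq D$. It \emph{fits} in $\cC$ if $c+\cE_M\subseteq\cC$. Define
\[
\cost(c,D,M)=\sum_{i=1}^dD_ie^{m_i^2}+\|\chi\|_2^2+\ln\det M-\ln\det D\ \ge0,
\]
and let $J(\cC)$ be the infimum of the cost over the triples that fit in $\cC$.

\begin{figure}[t]
\algbox{$\textsc{Phase}(y,s,n,b)$. Let $\alpha=8/n$, $H=0$ and $\cC=\R^{d+n}$. For $i=1,\dots,n$:
\begin{enumerate}
\item Choose a triple that fits in $\cC$, has cost at most $J(\cC)+1/256$, and has a center $(m,\chi)$ with $\chi_i=0$. Let $(y',\bar g,W)=\textsc{Inner}(y,m,H,s,\alpha,b)$.
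\item If $\Phi(H+W)>\Phi(H)+1/3$, \emph{reject} the step: replace $H$ by $H+tW$, where $t\in(0,1)$ is such that $\Phi$ increases by exactly $1/3$.
\item Otherwise let $\psi(x)=\min\{\ip{\bar g}{u}:u\in\dom\cap(x+\cE_{H+D(H)})\}$, let $p\in\partial\psi(m)$, and let $\mu=\ip{\bar g}{y}-\psi(m)$.

If $\mu\ge-4s$, \emph{move}: replace $y$ by $y'$.

If $\mu\le80s$, \emph{cut}: intersect $\cC$ with $\{(x,\chi):\ip{p}{x-m}+s\chi_i\le-s/2\}$.
\end{enumerate}
Return $y$.}
\caption{One phase at scale $s$. A step may both move and cut.}\label{fig:phase}
\end{figure}

The steps of a phase are well defined. The value $J(\cC)$ is finite, since every cut can be satisfied by making its slack very negative. Before step $i$ no constraint involves $\chi_i$, so we can set it to zero without increasing the cost. The function $\psi$ is convex and finite near $m$, so it has a subgradient there.

The full algorithm (Figure~\ref{fig:main}) runs phases at geometrically decreasing scales. It tries a grid of values for $n$ and for the number of phases, and merges the results by a line search.

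\begin{figure}[t]
\algbox{$\textsc{Run}(n,b,P)$. Let $g$ be the average of $nb$ stochastic gradients at any point of $\dom$. Let $y\in\arg\min_{u\in\dom}\ip gu$, let $g'$ be the average of $nb$ stochastic gradients at $y$, and let $\widehat G=2\|g'-g\|_1$. If $\widehat G>0$, then for $l=0,\dots,P-1$ replace $y$ by $\textsc{Phase}(y,2^{-l}\widehat G/260,n,b)$. Return $y$.

\medskip
$\ada(T)$. Let $\ell=\lceil\log_2T\rceil$. For all $n,P\in\{1,2,4,\dots,2^{\ell-1}\}$ with $n\ge16$ and $b=\lfloor T/(8\ell^2Pn)\rfloor\ge1$, compute $\textsc{Run}(n,b,P)$. Merge the outputs one at a time by the line search of Lemma~\ref{lem:search} with $L=\lfloor T/(6\ell^2)\rfloor$. Return the result $\widehat y$.}
\caption{The \ada\ algorithm.}\label{fig:main}
\end{figure}

\paragraph*{Convergence Guarantees for \ada.}
The algorithm does not depend on the decomposition or on the parameter $\Lambda$ in the following theorem, so the bound holds for the best choice of both.

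\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume \eqref{eq:smooth} and \eqref{eq:noise}. Write $B=B_0+B_1$, where $B_0\succeq0$ is diagonal and $B_1\succeq0$ has rank at most $k$, and let $\tau=\tr B_0$. Let $\Lambda\ge\ln(2dT)$ satisfy $C(k+1)\Lambda^4\le T$. Then \ada\ makes at most $T$ oracle calls and returns $\widehat y\in\dom$ with
\[
\E[f(\widehat y)-f(x^*)]\le O\left(\frac{\Lambda^6R^2\tau}{T^2}+\frac{\Lambda^{3/2}R(\omega\sqrt\tau+\tr\Sigma)}{\sqrt T}+\Lambda^3\bar\sigma\sqrt{\frac{k+1}T}+e^{-\Lambda}V\right).
\]
\end{thm}

For diagonal $B$, we put the $k$ largest entries in $B_1$ and use the values of $\Sigma$ and $\bar\sigma$ from Section~\ref{sec:prelim}. This gives the following corollary.

\begin{cor}\label{cor}
Suppose that \eqref{eq:smooth} holds with $\omega=0$ and $B=\diag(\beta_1,\dots,\beta_d)$, indexed so that $\beta_1\ge\dots\ge\beta_d$, and that $\E\|\xi\|_2^2\le\sigma^2$. For all $0\le k\le d$ and $\Lambda\ge\ln(2dT)$ with $C(k+1)\Lambda^4\le T$,
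\[
\E[f(\widehat y)-f(x^*)]\le O\left(\frac{\Lambda^6R^2\sum_{i>k}\beta_i}{T^2}+\frac{\Lambda^3R\sqrt{(k+1)d}\,\sigma}{\sqrt T}+e^{-\Lambda}R^2\sum_i\beta_i\right).
\]
If the noise is isotropic, the factor $\sqrt{k+1}$ can be omitted.
\end{cor}

\begin{thm}\label{thm:lower}
Let $\dom=[-R,R]^d$, $\beta_1\ge\dots\ge\beta_d>0$ and $\sigma\ge0$. Consider any randomized algorithm that knows these parameters and makes $T$ oracle calls. There are a convex function that is $1$-smooth with respect to $\|\cdot\|_{\diag(\beta)}$ and an oracle with isotropic noise for which its expected error is
\[
\Omega\left(\frac{R^2\sum_{i\ge120T}\beta_i}{T^2}+\frac{R\sqrt d\,\sigma}{\sqrt T}\right).
\]
\end{thm}

For example, let $R=1$ and $\beta_i=i^{-a}$ with $a>1$, and let $d\ge240T$ be polynomial in $T$. For isotropic noise the optimal rate is $\widetilde\Theta(T^{-1-a}+\sqrt d\sigma/\sqrt T)$, whereas \eqref{eq:old} has $T^{-2}$ as its first term. For general noise, Corollary~\ref{cor} improves on \eqref{eq:old} by a power of $T$ whenever $\sqrt d\sigma\le T^{-3/2-\delta}$ for a fixed $\delta>0$. For $\sqrt d\sigma\ge T^{-3/2}$, the bound \eqref{eq:old} is already optimal.

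\begin{rem}
For non-smooth functions with $\|\nabla f\|_2\le G$, taking $k=0$, $B=tI$ and $t\to0$ recovers the rate $\widetilde O(R\sqrt d(G+\sigma)/\sqrt T)$ of \citet{ENV}. If $|\nabla_if|\le G_i$ with $G_1\ge\dots\ge G_d>0$, let $k<d$ and $\bar G=\sum_{i>k}G_i$. Take $B_i=tG_i$ for $i>k$, $B_i=tkG_i^2/\bar G$ for $i\le k$, and $\omega^2=8\bar G/t$. As $t\to0$, the non-smooth term becomes $\widetilde O(R\sum_{i>k}G_i/\sqrt T)$.
\end{rem}

\begin{rem}\label{rem:merge}
The logarithmic factors need not be paid when they outweigh the gain. We can spend a third of the budget on the method of \citet{Joulani} and merge the two outputs by Lemma~\ref{lem:search}. This gives the smaller of the two guarantees up to an additive $O(\bar\sigma/\sqrt T+2^{-\Omega(T)}V)$, which is dominated by \eqref{eq:old}.
\end{rem}

\section{Analysis of the Preconditioner}\label{sec:metric}

The function $\Phi$ is concave and nondecreasing, since it is a minimum of such functions, and $\Phi(0)=2$. The minimum in \eqref{eq:Phi} is attained because the objective is coercive.

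\begin{lem}\label{lem:metric}
The minimizer $D(H)$ is unique. Let $H\preceq H'$, $D=D(H)$, $D'=D(H')$, $N'=H'+D'$ and $\iota=\Phi(H')-\Phi(H)$. Then
\[
D\preceq D',\qquad \tr(D'-D)\le\tr\big(N'^{-1}(H'-H)\big)\le\iota,\qquad N'\preceq e^\iota(H+D').
\]
\end{lem}

\begin{proof}
Let $\Pi(D,H)=D-D(D+H)^{-1}D$. Setting the derivatives in \eqref{eq:Phi} to zero gives
\begin{equation}\label{eq:fixed}
D_i^2=d^{-2}+\Pi(D,H)_{ii}.
\end{equation}
Since $x^\top\Pi(D,H)x=\min_v\{\|x-v\|_D^2+\|v\|_H^2\}$, the map $\Pi$ is monotone in both arguments and homogeneous of degree one. Suppose that $r=\max_iD_i/D_i'>1$. Then $D\preceq rD'$ and $H\preceq rH'$, so \eqref{eq:fixed} gives $D_i^2\le rD_i'^2$ for all $i$. This means $r^2\le r$, a contradiction. Hence $D\preceq D'$, and the case $H=H'$ gives uniqueness.

Dividing \eqref{eq:fixed} by $D_i$ and summing gives $\tr D=d^{-2}\tr D^{-1}+\tr(H(H+D)^{-1})$. Subtract this from the same identity for $H'$. Since $D\preceq D'$ and $H+D\preceq N'$, we obtain $\tr(D'-D)\le\tr(N'^{-1}(H'-H))$.

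Finally, using $D'$ as a candidate in the definition of $\Phi(H)$ gives
\[
\iota\ge\ln\det N'-\ln\det(H+D')\ge\tr\big(N'^{-1}(H'-H)\big).
\]
The eigenvalues of $(H+D')^{-1}N'$ are at least $1$ and their product is at most $e^\iota$, so each is at most $e^\iota$.
\end{proof}

The next lemma bounds the quantity that controls the error of the inner loop.

\begin{lem}\label{lem:rho}
In Figure~\ref{fig:inner}, let $\rho=\tr(N_b-N_0)+\sum_{j=1}^b\|h_j\|^2_{N_j^{-1}}$. If $t\in(0,1]$ and $\Phi(H+tW)\le\Phi(H)+1/3$, then $\rho\le1/t$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:metric} and concavity, $\tr(N_b-N_0)\le\Phi(H+W)-\Phi(H)\le1/(3t)$. Let $H_j=H+tW_j$. By Lemma~\ref{lem:metric},
\[
H_j+D(H_j)\preceq e^{1/3}\big(H+D(H_j)\big)\preceq e^{1/3}N_j .
\]
Applying that lemma to $H_{j-1}\preceq H_j$ now gives $t\|h_j\|^2_{N_j^{-1}}\le e^{1/3}(\Phi(H_j)-\Phi(H_{j-1}))$. Summing over $j$, we get $t\rho\le(1+e^{1/3})/3<1$.
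\end{proof}

The following bound is where the low-rank part of $B$ is reduced to a logarithm.

\begin{lem}\label{lem:Phi}
Let $H=\sum_lt_l(u_l+v_l)(u_l+v_l)^\top$ with $0<t_l\le1$. If $\sum_lt_l\|u_l\|^2_{B^{-1}}\le Q$ and $\sum_l\|v_l\|^2_{\Sigma^{-1}}\le Q'$, then
\[
\Phi(H)\le2+4\sqrt{\tau Q}+4\sqrt{Q'\tr\Sigma}+k\ln(1+3dR_B^2Q).
\]
\end{lem}

\begin{proof}
Put $w_l=B^{-1}u_l$, so that $u_l=B_0w_l+B_1w_l$ and $\|w_l\|_{B_0}^2+\|w_l\|_{B_1}^2=\|u_l\|_{B^{-1}}^2$. Then $H\preceq3(X_0+X_1+X_2)$, where $X_0$, $X_1$ and $X_2$ are the $t_l$-weighted sums of the outer products of $B_0w_l$, $B_1w_l$ and $v_l$. By Cauchy--Schwarz,
\[
\sum_i\sqrt{(X_0)_{ii}}\le\sqrt{\tau Q},\qquad\sum_i\sqrt{(X_2)_{ii}}\le\sqrt{Q'\tr\Sigma}.
\]
The matrix $X_1$ has rank at most $k$. Its trace is at most $R_B^2Q$, because $B_1\preceq B\preceq R_B^2I$. Now take $D_i=1/d+\sqrt{3(X_0+X_2)_{ii}}$ in \eqref{eq:Phi}, and use
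\[
\ln\det(I+D^{-1}H)\le3\tr\big(D^{-1}(X_0+X_2)\big)+\ln\det(I+3dX_1).\qedhere
\]
\end{proof}

\section{Analysis of the Inner Loop}\label{sec:inner}

Fix one call of \textsc{Inner} with $\alpha\le1/2$, and condition on its inputs. Let $\xi_j$ and $\xi_j'$ be the noise in $g_j$ and $g_j'$. We split $h_j=u_j+v_j$, where
\[
u_j=\frac j\lambda\Delta_j,\qquad\Delta_j=\nabla f(\pi(\bar z_j))-\nabla f(\pi(x_j)),\qquad v_j=\frac j\lambda(\xi_j'-\xi_j).
\]
We have $\sum_jj^2/A_b^2\le4/(3b)$, and so $\sum_jj^2/\lambda^2\le34/(bs^2)$. Therefore
\begin{equation}\label{eq:v}
\E\sum_j\|v_j\|^2_{\Sigma^{-1}}\le\frac{68\tr\Sigma}{bs^2}.
\end{equation}

\begin{lem}\label{lem:inner}
There is a random variable $\zeta\ge0$ with $\E\zeta^2\le11\bar\sigma^2/b$ such that the following hold for every outcome.
\begin{enumerate}
\item[(a)] If $t\in(0,1]$ and $\Phi(H+tW)\le\Phi(H)+1/3$, then
\[
t\sum_j\|u_j\|^2_{B^{-1}}\le\frac{20\alpha}{sb^2}\Big(6+\frac{10\zeta}s\Big)+\frac{34\omega^2}{bs^2}.
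\]
\item[(b)] If $\Phi(H+W)\le\Phi(H)+1/3$, then with $\mu$ and $p$ as in Figure~\ref{fig:phase},
\begin{align}
f(y')-f(y)&\le\alpha(s-\mu+\zeta),\label{eq:descent}\\
\ip p{x-m}&\le(1-\alpha)\mu+\alpha s+\zeta-\gap(y')\qquad\text{for all }x\in x^*+\cE_{N_0}.\label{eq:cut}
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
Let $F(z)=f(\pi(z))/\alpha$ on $\pi^{-1}(\dom)$, so that $\nabla F(z)=\nabla f(\pi(z))$. Let $\delta_j=z_j-z_{j-1}$, and note that $\bar z_j-x_j=\gamma_j\delta_j$. For $w\in\pi^{-1}(\dom)$, convexity gives
\begin{align*}
A_jF(\bar z_j)&\le A_jF(x_j)+j\ip{\nabla F(\bar z_j)}{\delta_j},\\
A_jF(x_j)&\le A_{j-1}F(\bar z_{j-1})+jF(w)+j\ip{\nabla F(x_j)}{z_{j-1}-w}.
\end{align*}
Define
\[
S=\sum_j\ip{h_j}{\delta_j},\qquad U=\sum_j\|\delta_j\|_{N_j}^2,\qquad\nu(w)=\frac1{A_b}\sum_jj\big(\ip{\xi_j}{z_{j-1}-w}+\ip{\xi_j'}{\delta_j}\big).
\]
Summing the two inequ alities over $j$ and substituting the stochastic gradients,
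\begin{equation}\label{eq:sum}
A_b\big(F(\bar z_b)-F(w)\big)\le\sum_jj\ip{g_j}{z_j-w}+\lambda S-A_b\nu(w).
\end{equation}
For $z\in Z$, the optimality of $z_j$ gives
\[
j\ip{g_j}{z_j-z}\le\frac\lambda2\Big(\|z_{j-1}-z\|^2_{N_{j-1}}-\|z_j-z\|^2_{N_{j-1}}-\|\delta_j\|^2_{N_{j-1}}\Big).
\]
The matrix $N_j-N_{j-1}$ is diagonal and nonnegative, and $\dom$ has $\ell_\infty$ diameter at most $2$. So replacing $N_{j-1}$ by $N_j$ changes each of the last two squared norms by at most $4\tr(N_j-N_{j-1})$. Since $\|z_0-z\|_{N_0}\le1$, telescoping gives
\[
\sum_jj\ip{g_j}{z_j-z}\le\lambda\Big(\frac12+4\tr(N_b-N_0)-\frac U2\Big).
\]
Also $S\le U/4+\sum_j\|h_j\|^2_{N_j^{-1}}$. Substituting both bounds into \eqref{eq:sum}, we get for all $z\in Z$
\begin{equation}\label{eq:key}
F(\bar z_b)-F(w)\le\ip{\bar g}{z-w}+\frac s5\Big(\frac12+4\rho-\frac U4\Big)+|\nu(w)|.
\end{equation}

We now define $\zeta$. Let $z^*$ minimize $F$ on $Z$, and let $w^*=\pi^{-1}(x^*)=y+(x^*-y)/\alpha$. Let $z_j^\circ$ be the point obtained in place of $z_j$ when $g_j$ is replaced by $\nabla F(x_j)$. It is determined before $g_j$ is drawn, and comparing the two minimization problems gives $\ip{\xi_j}{z_j-z_j^\circ}\le0$. Set
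\[
\nu^\circ=\frac1{A_b}\sum_jj\big(\ip{\xi_j}{z_j^\circ-z_{j-1}}-\ip{\xi_j'}{\delta_j}\big),\qquad
\zeta=\max\big\{|\nu(y)|,\ |\nu(z^*)|,\ \alpha|\nu(w^*)|,\ |\nu^\circ|\big\}.
\]
In each of these four sums, every noise vector is paired with a vector of $\dom-\dom$ that is determined before it is drawn. For the third sum this uses $\alpha(z_{j-1}-w^*)=\pi(z_{j-1})-x^*$. So each sum has second moment at most $8\bar\sigma^2/(3b)$, and $\E\zeta^2\le11\bar\sigma^2/b$.

(a) Take $z=w=z^*$ in \eqref{eq:key}. The left side is nonnegative, so $U/4\le1/2+4\rho+5\zeta/s$. Therefore
\[
\sum_j\ip{u_j}{\delta_j}\le S+\frac{5\nu^\circ}s\le\frac U4+\rho+\frac{5\zeta}s\le\frac12+5\rho+\frac{10\zeta}s .
\]
By \eqref{eq:smooth}, $\|\Delta_j\|^2_{B^{-1}}\le\alpha\gamma_j\ip{\Delta_j}{\delta_j}+\omega^2$. Since $\ip{\Delta_j}{\delta_j}\ge0$ and $j\gamma_j\le2$,
\[
\sum_j\|u_j\|^2_{B^{-1}}\le\frac{2\alpha}\lambda\sum_j\ip{u_j}{\delta_j}+\frac{34\omega^2}{bs^2}.
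\]
Multiply by $t\le1$, and use $\lambda\ge sb^2/10$ and $t\rho\le1$ from Lemma~\ref{lem:rho}.

(b) Here $\rho\le1$, so minimizing \eqref{eq:key} over $z$ gives $F(\bar z_b)-F(w)\le\psi(m)-\ip{\bar g}w+s+|\nu(w)|$. Taking $w=y$ and multiplying by $\alpha$ gives \eqref{eq:descent}. Taking $w=w^*$ gives
\[
\gap(y')\le(1-\alpha)\mu+\psi(m)-\ip{\bar g}{x^*}+\alpha s+\zeta .
\]
For $x\in x^*+\cE_{N_0}$, the point $x^*$ is feasible in the definition of $\psi(x)$. Hence $\ip{\bar g}{x^*}\ge\psi(x)\ge\psi(m)+\ip p{x-m}$, and \eqref{eq:cut} follows.
\end{proof}

\section{Analysis of the Inscribed Ellipsoids}\label{sec:ell}

We show that every cut increases $J$ by an absolute constant. We use the geometric mean $M\#M'$ of positive definite matrices. It is equivariant under congruences, equals $(MM')^{1/2}$ for commuting matrices, and is monotone in both arguments \citep[Chapter~4]{Bhatia}.

\begin{lem}\label{lem:merge}
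Let $(c,D,M)$ and $(c',D',M')$ fit in a closed convex set $\cC$, and suppose that $c\notin c'+\cE_{M'}$. Then $J(\cC)$ is at most the average of their costs minus $1/256$.
\end{lem}

\begin{proof}
Let $\bar c=(c+c')/2$, $v=(c'-c)/2$, $\bar D=(DD')^{1/2}$ and $\bar M=M\#M'$. Then $\bar M\succeq\bar D$. By simultaneous diagonalization, there is a basis $(e_l)$ in which $\bar M=I$, $M=\Gamma^{-1}$ and $M'=\Gamma$, with $\Gamma$ diagonal.

\emph{Step 1: the midpoint.} For $i\le d$ put $q_i=D_ie^{c_i^2}$ and $q_i'=D_i'e^{c_i'^2}$. Then
\[
\sqrt{q_iq_i'}=\bar D_ie^{\bar c_i^2+v_i^2}\ge\bar D_ie^{\bar c_i^2}+\bar D_iv_i^2 .
\]
For $i>d$ we have $(c_i^2+c_i'^2)/2=\bar c_i^2+\bar D_iv_i^2$. The logarithms of the determinants average exactly. Writing $\mathrm{av}$ for the average cost, we obtain
\begin{equation}\label{eq:mid}
\cost(\bar c,\bar D,\bar M)\le\mathrm{av}-\frac12\sum_{i\le d}\big(\sqrt{q_i}-\sqrt{q_i'}\big)^2-\|v\|_{\bar D}^2 .
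\end{equation}

\emph{Step 2: room to stretch.} Call $w$ \emph{admissible} if the ellipsoid with center $\bar c$ and matrix $(\bar M^{-1}+ww^\top)^{-1}$ lies in $\cC$. Take any halfspace containing $\cC$, with normal $a$ and slacks $r,r'$ at $c,c'$. Then $\|a\|_{M^{-1}}\le r$ and $\|a\|_{M'^{-1}}\le r'$. Cauchy--Schwarz in the basis $(e_l)$ gives $\|a\|^2_{\bar M^{-1}}\le rr'$. So the squared slack at $\bar c$ satisfies both
\[
\Big(\frac{r+r'}2\Big)^2=rr'+\ip av^2\ge\|a\|^2_{\bar M^{-1}}+\ip av^2
\quad\text{and}\quad
\Big(\frac{r+r'}2\Big)^2\ge\sum_l\ip a{e_l}^2\,\frac{\Gamma_l+2+\Gamma_l^{-1}}4 .
\]
Hence $\theta v$ is admissible for $0\le\theta\le1$, and $e_l$ is admissible if $\Gamma_l\ge16$.

\emph{Step 3: the gain from stretching.} Let $w$ be admissible with $\|w\|_{\bar M}\le1$, and put
\[
\widehat M=\bar M-\tfrac12\bar Mww^\top\bar M+\bar Dww^\top\bar D .
\]
By the Sherman--Morrison formula, $\widehat M\succeq(\bar M^{-1}+ww^\top)^{-1}$. With $X=\bar M-\bar D\succeq0$ we have $w^\top Xw\le1$, and therefore
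\[
\tfrac12\bar Mww^\top\bar M\preceq Xww^\top X+\bar Dww^\top\bar D\preceq X+\bar Dww^\top\bar D .
\]
So $\widehat M\succeq\bar D$, and $(\bar c,\bar D,\widehat M)$ is a triple that fits in $\cC$. By concavity of $\ln\det$ and $\bar D\bar M^{-1}\bar D\preceq\bar D$,
\begin{equation}\label{eq:stretch}
J(\cC)\le\cost(\bar c,\bar D,\bar M)-\tfrac12\|w\|^2_{\bar M}+\|w\|^2_{\bar D}.
\end{equation}

\emph{Step 4: the case $D'\preceq16D$.} Here $\bar D\preceq4M$. If some $\Gamma_l\ge16$, take $w=e_l$. Then $\|w\|_{\bar M}=1$ and $\|w\|^2_{\bar D}\le1/4$, so $J(\cC)\le\mathrm{av}-1/4$. Otherwise $M'\preceq16\bar M$, and $\|2v\|_{M'}>1$ implies $\|v\|^2_{\bar M}>1/64$. Take $w=\theta v$ with $\|w\|^2_{\bar M}=1/64$. Then \eqref{eq:mid} and \eqref{eq:stretch} give $J(\cC)\le\mathrm{av}-1/128$.

\emph{Step 5: the general case.} If $\sum_i(\sqrt{q_i}-\sqrt{q_i'})^2\ge1/128$, then \eqref{eq:mid} and \eqref{eq:stretch} with $w=0$ prove the lemma. Otherwise raise each $D_i<D_i'/16$ to $D_i'/16$, and add the same diagonal matrix $Y$ to $M$. The first ellipsoid shrinks and keeps its center. The term $\ln\det M-\ln\det D$ does not increase, since $\det(I+M^{-1}Y)\le\det(I+D^{-1}Y)$. For each raised coordinate we have $q_i\le q_i'/4$, and so $D_i'\le4(\sqrt{q_i}-\sqrt{q_i'})^2$. Thus the cost of the first triple increases by at most
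\[
\sum_{i\text{ raised}}\frac{eD_i'}{16}\le\frac e4\cdot\frac1{128}\le\frac1{128}.
\]
Step 4 now gives $J(\cC)\le\mathrm{av}+1/256-1/128$.
\end{proof}

\begin{cor}\label{cor:cut}
Every cut in Figure~\ref{fig:phase} increases $J(\cC)$ by at least $1/256$.
\end{cor}

\begin{proof}
The cut excludes the chosen center, because $\chi_i=0$. Apply Lemma~\ref{lem:merge} in the old polyhedron $\cC$ to the chosen triple and to any triple of cost $j'$ that fits in the new one. This gives $J(\cC)\le\frac12(J(\cC)+1/256+j')-1/256$, that is, $j'\ge J(\cC)+1/256$.
\end{proof}

\section{Analysis of \ada}\label{sec:main}

In the next two lemmas we fix $n,b,P$ and assume, for a sufficiently large absolute constant $C_1$, that
\begin{equation}\label{eq:n}
n\ge C_1\big(1+k(P+\ln(dn))\big).
\end{equation}
We put
\[
\epsilon=\frac\tau{(nb)^2}+\frac{\omega\sqrt\tau+\tr\Sigma}{\sqrt{nb}}+\frac{\bar\sigma}{\sqrt b}+2^{-P}V .
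\]

\begin{lem}\label{lem:phase}
For every $y\in\dom$ and $s>0$, the point $y^+=\textsc{Phase}(y,s,n,b)$ satisfies
\[
\E\big(\gap(y^+)-130s\big)_+\le\big(\gap(y)-260s\big)_++O\Big(\min\{s,\epsilon^2/s\}+\frac{\bar\sigma}{\sqrt b}\Big).
\]
\end{lem}

\begin{proof}
Let $\zeta_i$ be the variable of Lemma~\ref{lem:inner} for step $i$, let $H$ be the final matrix, and let $\kappa=1/4096$. Let $\mathcal G$ be the event that
\[
\sum_i\zeta_i^2\le\kappa ns^2\qquad\text{and}\qquad\Phi(H)\le\kappa n .
\]
The first condition implies $\sum_i\zeta_i\le ns$. By \eqref{eq:descent}, step $i$ increases $f$ by at most $\alpha(5s+\zeta_i)$. So any set of steps increases $f$ by at most
\begin{equation}\label{eq:harm}
40s+\alpha\sum_i\zeta_i ,
\end{equation}
which is at most $48s$ on $\mathcal G$.

\emph{Progress on $\mathcal G$.} If some move reaches a point with gap below $82s$, then $\gap(y^+)\le130s$. Suppose that no move does. We claim that the cut at step $i$, if there is one, satisfies
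\[
\ip p{x-m}\le-\tfrac32s+\zeta_i\qquad\text{for all }x\in x^*+\cE_{H+D(H)} .
\]
The metric only increases from step to step, so \eqref{eq:cut} applies to these $x$. If $\mu<-4s$, the claim follows from $\alpha\le1/2$. If $-4s\le\mu\le80s$, the step also moves, so $\gap(y')\ge82s$ and the claim follows again.

Consequently the triple with center $(x^*,-\zeta_1/s,\dots,-\zeta_n/s)$ and matrices $\diag(D(H),I)$ and $\diag(H+D(H),I)$ fits in the final polyhedron. Its cost is at most $3\Phi(H)+\sum_i\zeta_i^2/s^2\le4\kappa n$. By Corollary~\ref{cor:cut} there are at most $n/4$ cuts. There are at most $3\Phi(H)\le n/4$ rejections. So at least $n/2$ steps are moves with $\mu>80s$, and \eqref{eq:descent} gives
\[
f(y^+)-f(y)\le\alpha\Big(-79s\,\frac n2+5s\,\frac n2+ns\Big)=-288s .
\]
In both cases, $(\gap(y^+)-130s)_+\le(\gap(y)-260s)_+$ on $\mathcal G$.

\emph{The probability of $\mathcal G$.} Suppose that $s\ge C_2\epsilon$ for a sufficiently large absolute constant $C_2$. We apply Lemma~\ref{lem:Phi} to $H$. If $\sum_i\zeta_i^2\le\kappa ns^2$, then Lemma~\ref{lem:inner}(a) allows us to take
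\[
Q=O\Big(\frac1{sb^2}+\frac{n\omega^2}{bs^2}\Big).
\]
The choice of $C_2$ gives $4\sqrt{\tau Q}\le\kappa n/4$. Since $s\ge2^{-P}V$, we have $R_B^2Q=O(n4^P)$, and so \eqref{eq:n} gives $2+k\ln(1+3dR_B^2Q)\le\kappa n/2$. Let $Q'$ be the sum of $\|v_j\|^2_{\Sigma^{-1}}$ over all inner iterations of the phase. Then $\mathcal G$ holds unless $\sum_i\zeta_i^2>\kappa ns^2$ or $4\sqrt{Q'\tr\Sigma}>\kappa n/4$. By Markov's inequality, Lemma~\ref{lem:inner} and \eqref{eq:v},
\[
\Pr[\mathcal G^c]\le O\Big(\frac{\bar\sigma^2}{bs^2}+\frac{(\tr\Sigma)^2}{nbs^2}\Big)\le O(\epsilon^2/s^2).
\]
For $s<C_2\epsilon$, the bound $\Pr[\mathcal G^c]\le O(\epsilon^2/s^2)$ is trivial.

Outside $\mathcal G$, \eqref{eq:harm} shows that $(\gap(y^+)-130s)_+$ exceeds $(\gap(y)-260s)_+$ by at most $170s+\alpha\sum_i\zeta_i$. Taking expectations completes the proof.
\end{proof}

\begin{lem}\label{lem:run}
$\textsc{Run}(n,b,P)$ makes at most $4Pnb$ oracle calls, and its output has expected gap $O(\epsilon+P\bar\sigma/\sqrt b)$.
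\end{lem}

\begin{proof}
The initialization and each phase make $2nb$ calls. The initial point satisfies $\ip g{y-x^*}\le0$, so
\[
\gap(y)\le\ip{\nabla f(y)}{y-x^*}\le\widehat G+|\ip{\nabla f(y)-g'}{y-x^*}| .
\]
Thus $\E(\gap(y)-\widehat G)_+\le\bar\sigma/\sqrt{nb}$. By \eqref{eq:V} and \eqref{eq:noise}, $\E\widehat G\le4V+4\tr\Sigma/\sqrt{nb}$.

Condition on the initialization, and apply Lemma~\ref{lem:phase} to the phases in order. The scale halves each time, so the inequalities chain together and the terms $\min\{s,\epsilon^2/s\}$ sum to $O(\epsilon)$. The expected final gap is therefore at most $2^{-P}\widehat G+(\gap(y)-\widehat G)_++O(\epsilon+P\bar\sigma/\sqrt b)$. It remains to average over the initialization.
\end{proof}

The last ingredient combines two candidates without using function values.

\begin{lem}\label{lem:search}
Given $u,v\in\dom$ and an integer $L\ge1$, one can find with at most $3L$ oracle calls a point $x\in[u,v]$ such that
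\[
\E f(x)\le\min\{f(u),f(v)\}+3\bar\sigma/\sqrt L+2^{2-L}V .
\]
\end{lem}

\begin{proof}
We bisect $[0,1]$ for the function $\varphi(t)=f(u+t(v-u))$. In round $j=1,\dots,L$, estimate $\varphi'$ at the midpoint of the current interval from $\lceil L/j^2\rceil$ samples. Keep the left half if the estimate is nonnegative, and the right half otherwise. Output the endpoint of the final interval that is not the last midpoint.

The error $\eta_j$ of the estimate satisfies $\E|\eta_j|\le j\bar\sigma/\sqrt L$. By convexity, round $j$ increases the minimum of $\varphi$ over the interval by at most $2^{-j}|\eta_j|$. By \eqref{eq:V}, $\varphi'$ varies by at most $4V$. So the value at the output exceeds the minimum over the final interval by at most $2^{-L}(|\eta_L|+4V)$. Summing these losses proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $\ell^2$ runs and $\ell^2$ line searches, and each makes at most $T/(2\ell^2)$ calls. Note that $\ell\le2\Lambda$.

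Choose powers of two $P\in[2\Lambda,4\Lambda)$ and $n\in[5C_1(k+1)\Lambda,\,10C_1(k+1)\Lambda)$. If $C$ is large enough, this pair belongs to the grid and satisfies \eqref{eq:n}. Moreover $nb=\Omega(T/\Lambda^3)$ and $b=\Omega(T/((k+1)\Lambda^4))$. By Lemma~\ref{lem:run}, the output of this run satisfies the claimed bound with $R=1$. The line searches add at most
\[
\ell^2\big(3\bar\sigma/\sqrt L+2^{2-L}V\big)=O\big(\Lambda^3\bar\sigma/\sqrt T+e^{-\Lambda}V\big)
\]
in expectation. Finally, the rescaling to $R=1$ multiplies $B$ by $R^2$ and $\Sigma$ by $R$, and it leaves $\omega$, $\bar\sigma$ and $V$ unchanged.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We prove Theorem~\ref{thm:lower} by treating its two terms separately. In each case we give a distribution over instances, so we may assume that the algorithm is deterministic.

\subsection{The Noise Term}

This argument is standard; see, for example, \citet{Agarwal}. Let $f(x)=\sigma\ip\theta x/\sqrt{dT}$ for a uniformly random $\theta\in\{\pm1\}^d$, and let the noise be Gaussian with covariance $\sigma^2I/d$. From $T$ samples, any guess of $\theta_i$ is wrong with probability at least $\Pr[\mathcal N(0,1)>1]>0.15$. So the output $x$ has $\E[1+\theta_ix_i]\ge0.3$ for every $i$, and its expected error is at least $0.3\sqrt d\sigma/\sqrt T$.

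\subsection{The Smooth Term}

We use a locally smoothed maximum, as in \citet{GN}, with random offsets, as in \citet{Obozov}. The oracle is exact and may also return function values.

Let $K=120T$. We may assume that $K\le d$. For $j\in[K]$, let $S_j$ be the set of coordinates congruent to $j$ modulo $K$. Since the $\beta_i$ are sorted, $\sum_{i\in S_j}\beta_i\ge\bar\beta:=K^{-1}\sum_{i\ge K}\beta_i$. Take independent uniform signs $\theta_j$ and independent exponential variables $o_j$ of rate $2$. With $\eta=1/(4K)$, define
\[
u_j(x)=\theta_j\frac{\sum_{i\in S_j}\beta_ix_i}{\sum_{i\in S_j}\beta_i}-o_j,\qquad
f(x)=\eta\bar\beta\max_{p\ge0,\ \sum_jp_j=1}\Big\{\ip p{u(x)}-\frac\eta2\|p\|_2^2\Big\}.
\]
The maximum is a convex and $1/\eta$-smooth function of $u$. By Jensen's inequality, $\|u(x)-u(x')\|_2^2\le\|x-x'\|^2_{\diag(\beta)}/\bar\beta$. So $f$ has the required smoothness. Setting $x_i=-\theta_j$ on $S_j$ shows that $f(x^*)\le-\eta\bar\beta$. Hence every $x$ with $\max_ju_j(x)\ge-1/2$ has gap at least $\eta\bar\beta/4$. It suffices to show that the output is such a point with probability at least $1/2$.

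The maximizing $p$ is supported on the indices with $u_j\ge\max_lu_l-\eta$, since moving mass from any other index to a maximal one increases the objective. We strengthen the oracle as follows. At a query $x$, it finds the largest value $t$ of $u_j(x)$ among the indices not yet revealed. It then reveals $(j,\theta_j,o_j)$ for all such indices with $u_j(x)\ge t-\eta$. The revealed data determine $f(x)$ and $\nabla f(x)$.

Condition on the history and on the index attaining $t$, together with its data. The other hidden pairs $(\theta_j,o_j)$ remain independent, and each is conditioned only on a lower bound for $o_j$ that depends on $\theta_j$. Such a pair is revealed only if $o_j$ is within $\eta$ of this bound. As the exponential law is memoryless, this has probability at most $2\eta$. So each query reveals at most $3/2$ indices in expectation. With probability at least $3/4$, the final revealed set has size at most $6T=K/20$.

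For a fixed nonempty $I\subseteq[K]$, define $f_I$ by restricting $p$ to be supported on $I$, and let $x_I$ be the output of the algorithm on $f_I$. If $I$ is the final revealed set, then the output on $f$ is $x_I$. The point $x_I$ is independent of the pairs outside $I$. So each $j\notin I$ independently has $u_j(x_I)\ge-1/2$ with probability at least $(1-1/e)/2>0.31$. By a union bound, the probability that some $I$ of size at most $K/20$ has $\max_ju_j(x_I)<-1/2$ is at most
\[
(20e)^{K/20}\,(0.69)^{19K/20}\le e^{-0.15K}<\frac14 .
\]
The expected error is therefore at least $\eta\bar\beta/8=\sum_{i\ge K}\beta_i/(32K^2)$. This proves Theorem~\ref{thm:lower}.

\end{document}
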